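\documentclass{llncs}
\usepackage{amsmath, amssymb}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\gr}{gr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\id}{\mathbf{e}}

\begin{document}

\title{Bilinear Complexity of Modular Group Algebras and Complex Character Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In characteristic $p$ the group algebra of a finite $p$-group $G$ is local, so
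its simple modules do not reveal the cost of multiplication. We ask whether the
\emph{complex} character degrees do. Fix a field $k$ of characteristic $p$ with
exponent of matrix multiplication $\omega$. For $p$-groups of bounded Pr\"ufer
rank we prove that the bilinear complexity of $k[G]$ is
$(\sharp G)^{o(1)}\sum_\chi\chi(1)^\omega$, the formula that holds over $\CC$.
For algebraically closed $k$ this extends to $p$-solvable groups whose Sylow
$p$-subgroups have bounded Pr\"ufer rank. The lower bound holds for all groups
of order $p^n$ having a normal series with abelian factors that need
$o(n/\log n)$ generators in total. Heisenberg groups show that this threshold is
sharp unless $\omega=2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the bilinear complexity, or rank, of multiplication in a group
algebra $k[G]$ when the characteristic $p$ of $k$ divides the order $\sharp G$.
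Over the complex numbers the growth of the rank is understood up to the value of
the exponent $\omega$ of matrix multiplication. There the group algebra is a
product of matrix algebras, and Sch\"onhage's $\tau$-theorem gives
\begin{equation}\label{eq:complex}
\rk\CC[G]=(\sharp G)^{o(1)}D_\omega(G),\qquad\text{where }
D_\tau(G)=\sum_{\chi\in\Irr(G)}\chi(1)^\tau .
\end{equation}
For a $p$-group in characteristic $p$ this argument has nothing to work with,
since the quotient of $k[G]$ by its radical is $k$. Our question is whether
\eqref{eq:complex} holds for $k[G]$ all the same, with the complex character
degrees on the right.

The question comes from the work of Pospelov~\cite{Posp}. In the semisimple case
he proves the upper bound $(\sharp G)^{\omega/2+o(1)}$ and lower bounds
depending on $\omega$. In the modular case he proves a linear lower bound for
certain groups with a central Sylow subgroup, and he leaves open how the radical
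affects the order of the complexity. Alexeev, Forbes and Tsimerman~\cite{Aft}
give upper bounds for abelian groups over arbitrary fields. The embeddings of
Cohn and Umans~\cite{Coum} work over every field, and so give modular lower
bounds for those groups in which suitable triples of subsets have been found.
Modular algebras of $p$-groups have otherwise entered the subject mainly as an
\emph{obstruction} to embedding matrix multiplication, through their slice
rank~\cite{Bccgu}. We know of no earlier comparison of their rank with the
complex character degrees.

Fix a field $k$ of characteristic $p$, and from now on take $\omega$ over $k$.
Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:main}
\rk k[G]=(\sharp G)^{o(1)}D_\omega(G)
\end{equation}
for $p$-groups of bounded Pr\"ufer rank, that is, with a fixed bound on the
number of generators of their subgroups. If $k$ is algebraically closed, the
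same holds for $p$-solvable groups whose Sylow $p$-subgroups have bounded
Pr\"ufer rank. For all these groups the rank is at most
$(\sharp G)^{\omega/2+o(1)}$. This is at most $(\sharp G)^{9/8+o(1)}$ by the
recent bound $\omega\le9/4$~\cite{Open}, which holds in every
characteristic~\cite{Li,Lu}. As examples we obtain local group algebras with
rank-exponent exactly $\omega/2$, and we determine the rank-exponent of
$k[GL(m,\ZZ/p^a)]$ for fixed $m$ and $a\to\infty$.

The lower bound needs much less than bounded Pr\"ufer rank. Let $\ell(G)$ be the
least total number of generators of the factors in a normal series of $G$ with
abelian factors. For \emph{every} group of order $p^n>1$ we show
(Theorem~\ref{thm:lower}) that
$$
\rk k[G]\ge\frac{D_\omega(G)}{8\,(8n)^{2\ell(G)}} .
$$
The denominator is $(\sharp G)^{o(1)}$ if $\ell(G)=o(n/\log n)$. Beyond this
range the radical can make multiplication cheap. The Heisenberg groups of order
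$p^{2m+1}$ have $D_\omega(G)=\Theta((\sharp G)^{\omega/2})$, but their rank over
$k$ is $O(\sharp G\log^p\sharp G)$. A variant shows that $o(n/\log n)$ cannot be
replaced by $\eps n/\log n$ for any $\eps>0$, unless $\omega=2$.

Both halves of \eqref{eq:main} come from the Fourier transform of $G$ over
$\ZZ_p[\zeta]$, where $\zeta$ is a root of unity of large $p$-power order. Its
inverse has denominator $\sharp G$, so it cannot be reduced modulo $p$. We show
that after cutting it into few pieces the denominator has valuation at most one
quarter of that of $p$. Such a denominator survives in $\ZZ_p[\zeta]/(p)$, which
is a truncated polynomial ring over $\FF_p$. Passing from $\ZZ_p[\zeta]$ to
characteristic $p$ while controlling the valuations in Lagrange interpolation is
an idea from Arsovski's proof of the $p$-adic Kakeya conjecture~\cite{Arso}. We
apply it to the irreducible representations of a noncommutative group.

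Sections~\ref{sec:basics} and~\ref{sec:model} fix notation and collect known
facts. In Sect.~\ref{sec:structure} we prove the structural result on $p$-adic
group rings. The lower bound follows in Sect.~\ref{sec:lower}.
Section~\ref{sec:upper} contains the matching upper bound, the examples, and the
algorithm for Heisenberg groups. Open problems are listed in
Sect.~\ref{sec:conclusion}.

\section{Basic Definitions}\label{sec:basics}

Throughout, $p$ is a fixed prime and $k$ is a fixed field of characteristic $p$.
Implied constants may depend on $k$. We write $\ZZ_p$ for the $p$-adic integers,
$A^{m\times m}$ for the matrix algebra over $A$, and $A^m$ for the direct
product of $m$ copies of $A$. The set of complex irreducible characters of a
finite group $G$ is $\Irr(G)$, and
$$
S(G)=\prod_{\chi\in\Irr(G)}k^{\chi(1)\times\chi(1)} .
$$
Group commutators are written $(x,y)=x^{-1}y^{-1}xy$.

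Let $\sharp G=p^n$. The \emph{Pr\"ufer rank} of $G$ is the least $r$ such that
every subgroup is generated by $r$ elements. Consider the series
\begin{equation}\label{eq:series}
1=G_0\le G_1\le\dotsb\le G_s=G
\end{equation}
of normal subgroups of $G$ in which $G_i/G_{i-1}$ is abelian and generated by
$d_i$ elements. Let $\ell(G)$ be the minimum of $d_1+\dotsb+d_s$ over all such
series, and put
$$
w(G)=(8n)^{\ell(G)},
$$
with $w(G)=1$ for the trivial group. Intersecting \eqref{eq:series} with a
subgroup $H$ shows that $\ell(H)\le\ell(G)$, and hence $w(H)\le w(G)$.

\begin{lemma}\label{lem:series}
Let $G$ have order $p^n>1$ and Pr\"ufer rank at most $r$.
\begin{enumerate}
\item $\ell(G)\le r\lceil\log_2(n+1)\rceil$.
\item For every $0<\eps\le1$ there is a subgroup of index at most
$(\sharp G)^{r\eps}$ and nilpotency class at most $1/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lower $p$-series $P_1=G$, $P_{i+1}=P_i^p\,(P_i,G)$ satisfies
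$(P_i,P_j)\le P_{i+j}$ \cite[Prop.~1.16]{Ddms} and $P_{n+1}=1$. Its factors are
elementary abelian, so they have order at most $p^r$. For the first statement
use the series $P_1,P_2,P_4,P_8,\dotsc$ For the second take
$P_{\lceil\eps n\rceil}$.
\qed
\end{proof}

\section{Computational Model}\label{sec:model}

A bilinear map $f$ is a \emph{restriction} of a bilinear map $g$, written
$f\le g$, if $f(a,b)=\gamma(g(\alpha(a),\beta(b)))$ for some linear maps
$\alpha,\beta,\gamma$. We identify an algebra with its multiplication map. The
\emph{rank} $\rk A$ is the least $m$ with $A\le k^m$. Rank is subadditive on
direct products and submultiplicative on tensor products. It does not increase
on passing to a subalgebra, a quotient, or a larger ground field. Restrictions
are compatible with direct products and tensor products. As in~\cite{Posp}, the
\emph{rank-exponent} of a family of algebras is the infimum of all $\tau$ such
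that $\rk A=O((\dim A)^\tau)$ on the family.

The exponent $\omega\ge2$ is the infimum of all $\tau$ with
$\rk k^{m\times m}=O(m^\tau)$. It is unchanged by field extension~\cite{Schn}.
We use two further known results.

\begin{theorem}[\cite{Schn}]\label{thm:tau}
$\rk\,(k^{m_1\times m_1}\times\dotsm\times k^{m_t\times m_t})
\ge m_1^\omega+\dotsb+m_t^\omega$.
\end{theorem}

\begin{theorem}[\cite{Chud,Shpr}]\label{thm:poly}
Multiplication of two polynomials of degree less than $f$ has rank $O(f)$ over
any fixed field. Over an infinite field the rank is at most $2f-1$.
\end{theorem}

\begin{lemma}\label{lem:index}
Let $H$ be a subgroup of index $m$ in a finite group $G$, and let $\tau\ge2$.
Then
$$
\rk k[H]\le\rk k[G]\le m^2\rk k[H],\qquad
m\,D_\tau(H)\le D_\tau(G)\le m^{\tau-1}D_\tau(H).
$$
\end{lemma}
\begin{proof}
Using left and right transversals, write $a=\sum t_ia_i$ and $b=\sum b_jt_j'$
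with $a_i,b_j\in k[H]$. Then $ab=\sum t_i(a_ib_j)t_j'$, which gives the bound on
the rank. Let $c_{\chi\psi}$ be the multiplicity of $\psi\in\Irr(H)$ in
$\chi|_H$. Then
$$
D_\tau(G)=\sum_\psi\psi(1)\sum_\chi c_{\chi\psi}\,\chi(1)\cdot\chi(1)^{\tau-2}.
$$
By Frobenius reciprocity $\sum_\chi c_{\chi\psi}\chi(1)=m\psi(1)$, and
$\psi(1)\le\chi(1)\le m\psi(1)$ whenever $c_{\chi\psi}\ne0$.
\qed
\end{proof}

\section{Structure of $p$-adic Group Rings}\label{sec:structure}

Let $G$ be a group of order $p^n$, and let $q\ge\max(p,\sharp G)$ be a power of
$p$. Fix a primitive $q$th root of unity $\zeta$ and put
$$
\OO=\ZZ_p[\zeta],\qquad\pi=\zeta-1,\qquad e=q\,(1-1/p).
$$
Then $\OO$ is a discrete valuation ring. We normalize its valuation by $v(p)=1$,
so that $v(\pi)=1/e$. Sending $X$ to $\pi$ gives an isomorphism
\begin{equation}\label{eq:trunc}
\FF_p[X]/(X^e)\cong\OO/p\OO .
\end{equation}

We begin with abelian groups. The computation is close to the one
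in~\cite[Lemma~6]{Arso}.

\begin{lemma}\label{lem:abelian}
Let $B$ be an abelian group of order $p^b\le q$ with $d$ generators, and let
$\kappa\ge1$ be an integer. Embed $\OO[B]$ in the ring $\cE$ of $\OO$-valued
functions on the character group of $B$ by evaluating characters. Then there are
$\kappa^d$ elements $y_i\in\cE$ and an $\eta\in\OO$ such that
$$
v(\eta)\le2b/\kappa,\qquad\eta\,\cE\subseteq\sum_iy_i\,\OO[B].
$$
\end{lemma}
\begin{proof}
By taking tensor products we may assume that $B=\langle g\rangle$ is cyclic of
order $u=p^b>1$. Its characters are $g\mapsto\xi^j$ for $0\le j<u$, where $\xi$
is a primitive $u$th root of unity. Split the range of $j$ into $\kappa$
intervals $I$, possibly empty, of size at most $\lceil u/\kappa\rceil$. Let
$y_I$ be the indicator function of $I$. For $j\in I$ the function
$y_I\prod_{j'\in I\setminus\{j\}}(g-\xi^{j'})$ is supported at $j$, where its
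value is
$$
\eta_j=\prod_{j'\in I\setminus\{j\}}(\xi^j-\xi^{j'}).
$$
If $p^i$ is the exact power of $p$ dividing $j-j'$, then $i<b$ and
$v(\xi^j-\xi^{j'})=p^i/(u-u/p)\le2p^i/u$. For each $i$ there are at most
$(\sharp I-1)/p^i$ such $j'$. Hence $v(\eta_j)\le2b(\sharp I-1)/u\le2b/\kappa$.
Take for $\eta$ an $\eta_j$ of largest valuation.
\qed
\end{proof}

\begin{proposition}\label{prp:gen}
Let $\Lambda=\OO[G]$ and $w=w(G)$. There is an $\OO$-algebra $\MM$ with
$$
\Lambda\subseteq\MM\subseteq\QQ_p(\zeta)[G],\qquad
\MM\cong\prod_{\chi\in\Irr(G)}\OO^{\chi(1)\times\chi(1)},
$$
and there are $x_1,\dotsc,x_w,z_1,\dotsc,z_w\in\MM$ and an integer
$0\le h\le e/4$ such that
\begin{equation}\label{eq:gen}
\pi^h\MM\subseteq\sum_{i=1}^wx_i\Lambda,\qquad
\pi^h\MM\subseteq\sum_{j=1}^w\Lambda z_j .
\end{equation}
\end{proposition}
\begin{proof}
We may assume $n\ge1$. Put $\kappa=8n$ and fix a series \eqref{eq:series}
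attaining $\ell(G)$. Say that an inclusion $R\subseteq R'$ of $\OO$-algebras has
\emph{type} $(m,\delta)$ if there are $m$ elements $x_i\in R'$, $m$ elements
$z_j\in R'$ and an $\eta\in\OO$ with $v(\eta)\le\delta$ such that $\eta R'$ lies
in both $\sum x_iR$ and $\sum Rz_j$. Inclusions of types $(m,\delta)$ and
$(m',\delta')$ compose to one of type $(mm',\delta+\delta')$. A type is
preserved on passing to matrix algebras, by using diagonal matrices with equal
entries. A direct product of inclusions of one type has that type.

For a linear character $\lambda$ of a subgroup $N$ let
$\id_\lambda=\frac1{\sharp N}\sum_{g\in N}\lambda(g)^{-1}g$. We prove the
following by downward induction on $i$.

\smallskip\noindent
\emph{Let $H\le G$ and $N=H\cap G_i$, and let $\lambda$ be an $H$-invariant
linear character of $N$. Then $\OO[H]\id_\lambda$ lies in a subalgebra of
$\QQ_p(\zeta)[H]\id_\lambda$ which is a product of matrix algebras over $\OO$,
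and the inclusion has type}
$$
\bigl(\kappa^{d_{i+1}+\dotsb+d_s},\ \tfrac2\kappa\log_p[H:N]\bigr).
$$

If $i=s$, then $N=H$ and $\OO[H]\id_\lambda\cong\OO$. Let $i<s$ and
$B=H\cap G_{i+1}$. The group $B/N$ is abelian and $\lambda$ is invariant, so
$\lambda((a,b))$ is an $H$-invariant alternating bimultiplicative form on $B$.
Choose $A$ maximal among the normal subgroups of $H$ with $N\le A\le B$ on which
this form is trivial. Its orthogonal complement $A^\perp$ in $B$ equals $A$.
Otherwise the nontrivial normal subgroup $A^\perp/A$ of the $p$-group $H/A$
would contain a central subgroup of order $p$, and the form would be trivial on
the preimage of that subgroup.

Since $A/\ker\lambda$ is abelian, $\lambda$ has $[A:N]$ extensions $\mu$ to $A$,
and $\id_\lambda=\sum_\mu\id_\mu$. Put $\cE=\bigoplus_\mu\OO\id_\mu$. The
extensions are the products of one of them with the characters of $A/N$. Thus
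$\OO[A]\id_\lambda\subseteq\cE$ is the inclusion of Lemma~\ref{lem:abelian} for
the group $A/N$, which is generated by $d_{i+1}$ elements. Conjugation by $H$
permutes the $\id_\mu$, so
$$
\Lambda'=\cE\cdot\OO[H]=\OO[H]\cdot\cE
$$
is a ring. By the lemma, $\OO[H]\id_\lambda\subseteq\Lambda'$ has type
$(\kappa^{d_{i+1}},\frac2\kappa\log_p[A:N])$.

Let $H_\mu$ be the stabilizer of $\mu$, and let $t_1,\dotsc,t_{m_\mu}$ be a left
transversal of it in $H$. The elements $t_a\id_\mu t_b^{-1}$ are matrix units in
$\Lambda'$, and $\id_\mu\Lambda'\id_\mu=\OO[H_\mu]\id_\mu$. Therefore
$$
\Lambda'\cong\prod_\mu\bigl(\OO[H_\mu]\id_\mu\bigr)^{m_\mu\times m_\mu},
$$
where $\mu$ runs over representatives of the $H$-orbits. An element of $B$ fixes
$\mu$ exactly when it lies in $A^\perp=A$. So $H_\mu\cap G_{i+1}=A$, and the
induction hypothesis applies to $(H_\mu,\mu)$. It embeds $\Lambda'$ in a product
of matrix algebras over $\OO$ with type
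$(\kappa^{d_{i+2}+\dotsb+d_s},\frac2\kappa\log_p[H:A])$. Composing the two
inclusions completes the induction.

For $i=0$ and $H=G$ we get an inclusion $\Lambda\subseteq\MM$ of type
$(w,\frac14)$. The matrix sizes are the character degrees because $\MM$ spans
$\QQ_p(\zeta)[G]$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We keep the notation of Sect.~\ref{sec:structure}. Reducing \eqref{eq:gen}
modulo $p$ turns products in the local algebra $k[G]$ into products in the
semisimple algebra $S(G)$.

\begin{proposition}\label{prp:restr}
If $k$ is infinite, then $S(G)^{\lceil e/4\rceil}\le k[G]^{\,2e\,w(G)^2}$.
\end{proposition}
\begin{proof}
Since $\MM$ is a free $\OO$-module, \eqref{eq:gen} provides $\OO$-linear maps
$\alpha_i,\beta_j\colon\MM\to\Lambda$ with $\pi^ha=\sum_ix_i\alpha_i(a)$ and
$\pi^hb=\sum_j\beta_j(b)z_j$. Hence
\begin{equation}\label{eq:product}
\pi^{2h}ab=\sum_{i,j=1}^wx_i\,\bigl(\alpha_i(a)\beta_j(b)\bigr)\,z_j
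\qquad(a,b\in\MM).
\end{equation}
Each term is one product in $\Lambda$, followed by the linear map
$c\mapsto x_icz_j$ from $\Lambda$ to $\MM$. Tensor all modules and maps with $k$
over $\ZZ_p$. By \eqref{eq:trunc}, $\Lambda$ becomes $k[G]\otimes T$ and $\MM$
becomes $S(G)\otimes T$, where $T=k[X]/(X^e)$. Thus the map
$(a,b)\mapsto X^{2h}ab$ on $S(G)\otimes T$ is a restriction of
$(k[G]\otimes T)^{w^2}$. By Theorem~\ref{thm:poly} it is a restriction of
$k[G]^{2ew^2}$.

Put $f=\lceil e/4\rceil$ and choose $f$ distinct points of $k$. Given $f$ pairs
of elements of $S(G)$, let $a,b\in S(G)[X]$ be the polynomials of degree less
than $f$ that take these values at the chosen points. Since $2h+2f-2<e$, all
coefficients of $ab$ can be read off from $X^{2h}ab\bmod X^e$. Evaluating $ab$
at the chosen points gives the $f$ products.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k$ be a field of characteristic $p$ and $G$ a group of order $p^n>1$. Then
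$$
\rk k[G]\ge\frac{D_\omega(G)}{8\,(8n)^{2\ell(G)}} .
$$
In particular, $\rk k[G]\ge(\sharp G)^{-o(1)}D_\omega(G)$ for every family of
$p$-groups with $\ell(G)=o(n/\log n)$.
\end{theorem}
\begin{proof}
We may replace $k$ by its algebraic closure. Then Theorem~\ref{thm:tau} and
Proposition~\ref{prp:restr} give $\frac e4D_\omega(G)\le2e\,w(G)^2\rk k[G]$.
\qed
\end{proof}

\section{Upper Bounds}\label{sec:upper}

The upper bound in \eqref{eq:main} takes three steps. We first find a large
quotient of any $p$-group algebra in which multiplication is cheap. For bounded
nilpotency class we then construct a slightly larger group whose cheap quotient
maps onto the algebra we want. Finally, Lemma~\ref{lem:series} reduces bounded
Pr\"ufer rank to bounded class.

\subsection{A Large Quotient of Small Rank}

\begin{proposition}\label{prp:quot}
For every finite $p$-group $G$ there is a two-sided ideal $J$ of $\FF_p[G]$ such
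that $Q=\FF_p[G]/J$ satisfies
$$
\dim Q\ge\frac{\sharp G}{2\,w(G)^2},\qquad
\rk\,(k\otimes Q)\le C\,D_\tau(G)\quad\text{for every }\tau>\omega .
$$
The constant $C$ depends only on $k$ and $\tau$.
\end{proposition}
\begin{proof}
Let $\cA$ be a maximal $\ZZ_p$-order of $\QQ_p[G]$ containing $\ZZ_p[G]$, and
let $J$ be the kernel of $\FF_p[G]\to\cA/p\cA$.

The order $\cA$ is a product of algebras $\OO_E^{s\times s}$, where $\OO_E$ is
the valuation ring of a division algebra $E$ \cite[Theorems 10.5 and~17.3]{Rein}.
By Roquette's theorem the index of $E$ is at most $2$ \cite[Cor.~10.14]{Isaa}.
The center $Z$ of $E$ is a subfield of $\QQ_p(\zeta)$, so it is totally ramified
of some degree $f$. Thus $\OO_E/p\OO_E$ is an algebra over $\FF_p[X]/(X^f)$
which is free on at most four elements. By Theorem~\ref{thm:poly} the
corresponding factor of $k\otimes\cA/p\cA$ has rank $O(fs^\tau)$. This factor
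accounts for $f$ complex characters, each of degree at least $s$. Since $Q$ is a
subalgebra of $\cA/p\cA$, the bound on the rank follows.

For the dimension we use Proposition~\ref{prp:gen}. Write
$\MM=\prod_\chi\End_\OO(L_\chi)$, and let $\len$ denote the length of an
$\OO$-module. Multiplying $\cA L_\chi$ by a power of $\pi$ gives an $\cA$-stable
$\OO$-lattice $L'_\chi\subseteq L_\chi$ containing a vector
$u\notin\pi L_\chi$. Then
$$
\pi^hL_\chi=\pi^h\MM u\subseteq\sum_ix_i\Lambda u\subseteq\sum_ix_iL'_\chi .
$$
Let $U_\chi$ be the image of $\pi^hL'_\chi$ in $L_\chi/pL_\chi$. The sum of the
$w$ modules $x_iU_\chi$ contains the image of $\pi^{2h}L_\chi$, so
$$
\len U_\chi\ge\frac{(e-2h)\chi(1)}{w}\ge\frac{e\,\chi(1)}{2w}.
$$
Choose $y\in\MM$ with $yL_\chi=L'_\chi$ for all $\chi$. The Smith normal form of
$y$ shows that the image of $\pi^h\MM y$ in $\MM/p\MM$ has length
$\sum_\chi\chi(1)\len U_\chi\ge e\,\sharp G/(2w)$. As
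$\pi^h\MM y\subseteq\sum_ix_i\Lambda y$, the image $V$ of $\Lambda y$ in
$\MM/p\MM$ has length at least $e\,\sharp G/(2w^2)$.

If $a\in\ZZ_p[G]$ reduces to an element of $J$, then $a\in p\cA$. Hence
$ayL_\chi\subseteq pL'_\chi$ for all $\chi$, and so $ay\in p\MM$. Therefore $V$
is a quotient of $Q\otimes\OO/p\OO$, which has length $e\dim Q$.
\qed
\end{proof}

\subsection{Groups of Bounded Class}

Fix $r,s\ge1$, and let $F$ be the free nilpotent pro-$p$ group of class at most
$s$ on $r$ generators. By the $p$-adic Mal'cev correspondence, $F$ is a compact
open subgroup of $(\nn,*)$, where $\nn$ is a nilpotent Lie algebra over $\QQ_p$
of finite dimension $d$ and $*$ is the Campbell--Hausdorff product. The
operations $+$ and $*$ have the same Haar measure. The $m$th power of $x$ is
$mx$, and conjugation by $x$ is the linear map $\exp(\ad x)$. A \emph{lattice}
is a compact open additive subgroup of $\nn$, and \emph{invariant} means
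invariant under conjugation by $F$.

The next lemma is an approximate form of the orbit method. The comparison of the
two convolutions in its proof follows Boyarchenko and Sabitova~\cite{Bosa}.

\begin{lemma}\label{lem:orbit}
There is an invariant lattice $\Gamma\subseteq F$ with the following properties.
\begin{enumerate}
\item If $L\subseteq\Gamma$ is an invariant lattice, $x\in\Gamma$ and $y\in L$,
then $x*y\in x+y+p^2L$ and $(x,y)\in p^2L$. Moreover, $L$ is a normal subgroup
of $F$, and $x*L=x+L$.
\item Every invariant open subgroup of $(\Gamma,*)$ is a lattice.
\item For every invariant lattice $L\subseteq\Gamma$, every integer $c\ge0$ and
every $\tau\ge2$,
$$
D_\tau(\Gamma/p^cL)\le[F:\Gamma]^{\tau/2-1}\,p^{cd\tau/2}\,D_\tau(\Gamma/L).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Being compact, $F$ preserves a lattice $\Gamma_0$, which we scale to lie in $F$.
We take $\Gamma=p^t\Gamma_0$ with $t$ sufficiently large.

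For $x\in\Gamma_0$ the map $\ad x$ is a fixed rational polynomial in
$\exp(\ad x)$, namely the truncated logarithm. So there is a $t_0$ such that
$[\Gamma,L]\subseteq p^{t-t_0}L$ for \emph{all} invariant lattices $L$. The
expressions $x*y-x-y$ and $(x,y)$ are fixed rational combinations of Lie
monomials that involve both $x$ and $y$. For $t\ge t_0$, $x\in\Gamma$ and
$y\in L\subseteq\Gamma$, these monomials lie in $p^{t-t_0}L$. This gives the two
inclusions in the first statement for large $t$. It follows that $L$ is a
subgroup and that $x*L\subseteq x+L$. Both cosets are compact open sets of the
same measure, so they are equal.

There are rational Lie polynomials $\varphi(x,y)$ and $\psi(x,y)$ without
constant term such that
$$
x*y=\exp(\ad\varphi)\,x+\exp(\ad\psi)\,y\quad\text{on }\nn .
$$
Indeed, if this holds up to degree $j\ge1$, the error in degree $j+1$ has the
form $[\varphi_j,x]+[\psi_j,y]$ with $\varphi_j,\psi_j$ of degree $j$, and we
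add these to $\varphi$ and $\psi$. For large $t$ both polynomials map
$\Gamma\times\Gamma$ into $F$. The map that sends the pair $x,y$ to the pair
$\exp(\ad\varphi)x,\ \exp(\ad\psi)y$ is unitriangular with respect to the lower
central series, so it is a measure-preserving bijection of $\nn\times\nn$. It
sends $\Gamma\times\Gamma$ into itself, hence onto itself. Using it as a change
of variables shows that \emph{the convolutions for $*$ and for $+$ agree on
invariant locally constant complex functions on $\Gamma$}.

Apply this to the indicator function of an invariant open subgroup $\Delta$. Its
convolution square is supported on $\Delta$ and is positive on $\Delta+\Delta$.
Hence $\Delta+\Delta\subseteq\Delta$, and the second statement follows.

Now consider the invariant functions on the finite set $\Gamma/L$ as an algebra
under convolution. Computed with $*$, its primitive idempotents correspond to
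the $F$-orbits $\Theta$ on $\Irr(\Gamma/L)$. Computed with $+$, they correspond
to the $F$-orbits $\Omega$ on the additive characters of $\Gamma/L$. Evaluating
one idempotent at $0$ in both ways gives
$$
\sharp\Theta\cdot\chi(1)^2=\sharp\Omega\qquad(\chi\in\Theta).
$$
Here $\sharp\Theta\le[F:\Gamma]$. Put
$\Sigma(L)=\sum_\lambda(\sharp F\lambda)^{\tau/2-1}$, where $\lambda$ runs over
the additive characters of $\Gamma/L$ and $F\lambda$ is the orbit of $\lambda$.
Then
$$
D_\tau(\Gamma/L)\le\Sigma(L)\le[F:\Gamma]^{\tau/2-1}D_\tau(\Gamma/L).
$$
The map $\lambda\mapsto\lambda^{p^c}$ takes additive characters of
$\Gamma/p^cL$ to those of $\Gamma/L$. It commutes with $F$, and its fibers have
at most $p^{cd}$ elements. So it shrinks each orbit by a factor of at most
$p^{cd}$, and $\Sigma(p^cL)\le p^{cd\tau/2}\Sigma(L)$. This proves the third
statement.
\qed
\end{proof}

The proof of the following lemma uses a weighted filtration of the kind
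introduced by Jennings and Lazard; see \cite[Chaps. 7 and~12]{Ddms}.

\begin{lemma}\label{lem:ideal}
Let $\Delta\subseteq\Gamma$ be an invariant lattice, let $c\ge0$, and put
$\tilde G=\Gamma/p^c\Delta$. Every two-sided ideal $J$ of $\FF_p[\tilde G]$ of
codimension at least $d\,p^{-c}\,\sharp\tilde G$ lies in the kernel of
$\FF_p[\tilde G]\to\FF_p[\Gamma/\Delta]$.
\end{lemma}
\begin{proof}
Choose a $\ZZ_p$-basis $g_1,\dotsc,g_d$ of $\Gamma$ and powers $q_i$ of $p$ such
that the $q_ig_i$ form a basis of $\Delta$. For $j\in\ZZ$ put
$\Delta_j=\Gamma\cap p^j\Delta$, which is an invariant lattice. Give a
nontrivial element of $\tilde G$ the \emph{weight} $p^j$ if its representatives
lie in $\Delta_j\setminus\Delta_{j+1}$. For real $t\ge0$ let $E_t$ be the span
of all products $(x_1-1)\dotsm(x_m-1)$, $m\ge0$, in which the weights of the
$x_i$ add up to at least $t$. This is a multiplicative filtration of
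$\FF_p[\tilde G]$. It reaches zero, because the weights are bounded and the
augmentation ideal is nilpotent. We claim that the associated graded algebra is
\begin{equation}\label{eq:gr}
\gr\FF_p[\tilde G]\cong
\FF_p[X_1,\dotsc,X_d]/(X_1^{p^cq_1},\dotsc,X_d^{p^cq_d}),\qquad\deg X_i=1/q_i .
\end{equation}

It is generated by the classes of the elements $x-1$. If the larger of the
weights of $x$ and $y$ is $p^j$, then $(x,y)$ comes from $\Delta_{j+2}$ by
Lemma~\ref{lem:orbit}. Since $p^{j+2}>2p^j$, the identity
$xy-yx=yx\,((x,y)-1)$ shows that the graded algebra is commutative. The identity
$xy-1=(x-1)+(y-1)+(x-1)(y-1)$ shows that the class of $x-1$ in degree $p^j$ is
additive in $x\in\Delta_j/\Delta_{j+1}$. On this group $*$ agrees with $+$, so
it is generated by the powers $g_i^{m}$ with $m=p^jq_i\ge1$. For these,
$g_i^m-1=(g_i-1)^m$. Hence the classes $X_i$ of the $g_i-1$ generate the graded
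algebra, and they satisfy $X_i^{p^cq_i}=0$. Both sides of \eqref{eq:gr} have
dimension $\sharp\tilde G$, which proves the claim.

For $c=0$ all degrees in \eqref{eq:gr} are less than $d$. The map
$\FF_p[\tilde G]\to\FF_p[\Gamma/\Delta]$ respects the filtrations, so it kills
$E_d$. Suppose that $J\not\subseteq E_d$. Then $\gr J$ contains a nonzero
homogeneous polynomial of degree less than $d$. Its lexicographically leading
monomial $X^\alpha$ satisfies $\sum_i\alpha_i/q_i<d$. The quotient by $\gr J$ is
spanned by the monomials of \eqref{eq:gr} that are not divisible by $X^\alpha$.
Their number is at most
$$
\sharp\tilde G\sum_{i=1}^d\frac{\alpha_i}{p^cq_i}<d\,p^{-c}\,\sharp\tilde G,
$$
contrary to the assumption on $J$.
\qed
\end{proof}

\begin{proposition}\label{prp:class}
For all $r$, $s$ and $\tau>\omega$ there is a constant $C$ such that every group
$H$ of order $p^n>1$ with $r$ generators and class at most $s$ satisfies
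$\rk k[H]\le Cn^CD_\tau(H)$.
\end{proposition}
\begin{proof}
Constants in this proof may depend on $r$, $s$ and $\tau$. Write $H=F/R$ and put
$\Delta=R\cap\Gamma$. By Lemma~\ref{lem:orbit}, $\Delta$ is an invariant
lattice. The group $\Gamma/\Delta$ is a subgroup of $H$ of index at most
$[F:\Gamma]$. Let $c$ be the least positive integer with
$$
p^c\ge2d\,\bigl(8(n+cd)\bigr)^{2d},
$$
so that $p^c=O(n^{2d})$. The group $\tilde G=\Gamma/p^c\Delta$ has order at most
$p^{n+cd}$. Intersecting $\Gamma$ with a complete flag of ideals that refines
the lower central series of $\nn$ gives a central series with $d$ procyclic
factors. Hence $\ell(\tilde G)\le d$ and $2d\,w(\tilde G)^2\le p^c$.

The ideal of $\FF_p[\tilde G]$ given by Proposition~\ref{prp:quot} therefore
satisfies the hypothesis of Lemma~\ref{lem:ideal}. So $k[\Gamma/\Delta]$ is a
quotient of an algebra of rank $O(D_\tau(\tilde G))$. By
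Lemmas~\ref{lem:index} and~\ref{lem:orbit},
$$
\rk k[H]=O\bigl(D_\tau(\tilde G)\bigr)
=O\bigl(p^{cd\tau/2}D_\tau(\Gamma/\Delta)\bigr)
=O\bigl(n^{d^2\tau}D_\tau(H)\bigr).
$$
\qed
\end{proof}

\subsection{Groups of Bounded Pr\"ufer Rank}

\begin{theorem}\label{thm:main}
Fix a field $k$ of characteristic $p$ and an integer $r$. For finite $p$-groups
$G$ of Pr\"ufer rank at most $r$,
$$
\rk k[G]=(\sharp G)^{o(1)}\sum_{\chi\in\Irr(G)}\chi(1)^\omega
\qquad\text{as }\sharp G\to\infty .
$$
In particular, $\rk k[G]\le(\sharp G)^{\omega/2+o(1)}$.
\end{theorem}
\begin{proof}
Let $\sharp G=p^n$. By Lemma~\ref{lem:series} we have $\ell(G)=O(\log n)$, so
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound fix a small
$\eps>0$, and let $H$ be the subgroup from Lemma~\ref{lem:series}. It has $r$
generators and class at most $1/\eps$. Apply Proposition~\ref{prp:class} with
$\tau=\omega+\eps$. By Lemma~\ref{lem:index} and $\chi(1)^2\le\sharp G$,
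$$
\rk k[G]\le(\sharp G)^{2r\eps}\,Cn^CD_{\omega+\eps}(G)
\le Cn^C(\sharp G)^{(2r+1/2)\eps}D_\omega(G),
$$
where $C$ does not depend on $G$. Since $\eps$ is arbitrary, the upper bound
follows. Finally,
$D_\omega(G)\le\bigl(\sum_\chi\chi(1)^2\bigr)^{\omega/2}=(\sharp G)^{\omega/2}$.
\qed
\end{proof}

\begin{corollary}\label{cor:solv}
Let $k$ be algebraically closed of characteristic $p$, and fix $r$. Then
\eqref{eq:main} holds for the finite $p$-solvable groups whose Sylow
$p$-subgroups have Pr\"ufer rank at most $r$.
\end{corollary}
\begin{proof}
The group $G/O_{p',p}(G)$ acts faithfully on the Frattini quotient of
$O_{p',p}(G)/O_{p'}(G)$ \cite{Hahi}, so its order is at most $p^{r^2}$. By
Lemma~\ref{lem:index} we may therefore assume that $G$ has a normal
$p$-complement. All blocks of such a group are nilpotent. By Puig's
theorem~\cite{Puig}, a nilpotent block over a sufficiently large complete
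discrete valuation ring with residue field $k$ is a matrix algebra over the
group ring of its defect group. Hence there are integers $m_b$ and subgroups
$P_b$ of a Sylow $p$-subgroup $P$ with
$$
k[G]\cong\prod_bk^{m_b\times m_b}\otimes k[P_b],\qquad
S(G)\cong\prod_bk^{m_b\times m_b}\otimes S(P_b).
$$
In particular, $D_\omega(G)=\sum_bm_b^\omega D_\omega(P_b)$. By
Theorem~\ref{thm:main}, for each $\eps>0$ the $b$th factor of $k[G]$ has rank
$O((\sharp G)^\eps m_b^\omega D_\omega(P_b))$, uniformly in $b$. Summing gives
the upper bound.

For the lower bound apply Proposition~\ref{prp:restr} to all the $P_b$ with the
same $q$, and use $w(P_b)\le w(P)$. Tensoring with $k^{m_b\times m_b}$ and
taking the product over $b$ gives
$S(G)^{\lceil e/4\rceil}\le k[G]^{2e\,w(P)^2}$. Now use Theorem~\ref{thm:tau}
and $w(P)=(\sharp G)^{o(1)}$.
\qed
\end{proof}

\begin{corollary}\label{cor:examples}
Let $k$ be any field of characteristic $p$, and let $a\to\infty$.
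\begin{enumerate}
\item Let $G_a$ be the $p$-group of the maps $x\mapsto ux+t$ of $\ZZ/p^a$ with
$u\equiv1\pmod p$. The local algebras $k[G_a]$ have rank-exponent $\omega/2$.
\item For fixed $m$, the algebras $k[GL(m,\ZZ/p^a)]$ have rank-exponent
$1+\frac{m-1}{2m}(\omega-2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. The group $G_a$ has order $p^{2a-1}$ and Pr\"ufer rank at most $3$. A
faithful character of its translation subgroup induces an irreducible character
of degree $p^{a-1}$. So $D_\omega(G_a)=\Theta((\sharp G_a)^{\omega/2})$.

2. Let $G=GL(m,\ZZ/p^a)$, and let $K_j$ be the kernel of reduction modulo $p^j$.
The $p$-group $K_2$ has bounded index and Pr\"ufer rank at most $m^2$
\cite[Theorem~5.2]{Ddms}. So \eqref{eq:main} holds for $G$ by
Lemma~\ref{lem:index}. Put $b=p^{a(m^2-m)/2}$. It remains to show that
$D_\omega(G)=\Theta(\sharp G\cdot b^{\omega-2})$, which is standard Clifford
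theory.

Let $j=\lceil a/2\rceil$. The group $K_j$ is abelian. Its characters are
$\psi_\beta(1+x)=\exp(2\pi\mathrm{i}\operatorname{tr}(\beta x)/p^a)$, where
$\beta$ is a matrix modulo $p^{a-j}$, and $G$ acts on $\beta$ by conjugation. A
fixed positive proportion of the $\beta$ have a cyclic vector modulo $p$. Such a
$\beta$ commutes only with polynomials in $\beta$, so its orbit has size
$\Omega(b)$. The characters $\chi$ lying over these $\psi_\beta$ thus have
degree $\Omega(b)$, and their squared degrees add up to $\Omega(\sharp G)$.

Conversely, any $\beta$ lifts to a matrix over $\ZZ_p$ with distinct
eigenvalues. Its centralizer $Z$ is a commutative ring and a direct summand of
$\ZZ_p^{m\times m}$ isomorphic to $\ZZ_p^m$ as a module. The image $T$ of $1+pZ$
in $G$ is abelian and fixes $\psi_\beta$, so $TK_j/\ker\psi_\beta$ is abelian.
Every $\chi$ over $\psi_\beta$ therefore has degree at most
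$[G:TK_j]\le p^{jm^2-(j-1)m}=O(b)$.
\qed
\end{proof}

\subsection{Heisenberg Groups}

We now show that \eqref{eq:main} fails for general $p$-groups unless $\omega=2$.
For a power $q>1$ of $p$, let $H(m,q)$ be the set
$(\ZZ/q)^m\times(\ZZ/q)^m\times\ZZ/q$ with the product
$$
(x,y,t)(x',y',t')=(x+x',\,y+y',\,t+t'+x\cdot y').
$$
It has order $q^{2m+1}$, and $\ell(H(m,q))\le2m+1$. A character of the subgroup
$x=0$ that is faithful on the $t$-coordinate induces an irreducible character of
degree $q^m$. Thus $D_\omega(H(m,q))\ge q^{m\omega}$.

\begin{theorem}\label{thm:heis}
Over a field $k$ of characteristic $p$,
$$
\rk k[H(m,q)]=O\left(\binom{m+q-1}{m}\,mq\cdot q^{2m+1}\right).
$$
\end{theorem}
\begin{proof}
Put $s=2m+1$. Let $\circ$ be the multiplication of the commutative algebra
$k[(\ZZ/q)^s]$, which has the same basis, and let $z=(0,0,1)$. For $g=(x,y,t)$
and $g'=(x',y',t')$ we have $gg'=g\circ g'\circ z^{x\cdot y'}$. We expand the
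last factor as in Moyal's formula for the Weyl algebra. Represent the $x_i$ by
integers in $[0,q)$. Then
$$
z^{x\cdot y'}=\prod_{i=1}^m\bigl(1+(z^{y'_i}-1)\bigr)^{x_i}
=\sum_{\alpha}\ \prod_{i=1}^m\binom{x_i}{\alpha_i}\cdot
\prod_{i=1}^m(z^{y'_i}-1)^{\alpha_i}.
$$
Since $(z-1)^q=0$, only the $\binom{m+q-1}{m}$ terms with $\sum\alpha_i<q$
remain. In each term the first product depends only on $g$ and the second only
on $g'$. So one product in $k[H(m,q)]$ costs $\binom{m+q-1}{m}$ products
$\circ$.

It remains to show that $k[(\ZZ/q)^s]\cong k[X_1,\dotsc,X_s]/(X_1^q,\dotsc,X_s^q)$
has rank $O(sq^{s+1})$. We use Kronecker substitution and record the total
degree, as in fast subset convolution~\cite{Bhkk}. Substitute
$X_i=Y^{q^{i-1}}T$ and multiply in $k[Y,T]$. A carry in base $q$ lowers the digit
sum. So the required coefficients are those of the monomials $Y^iT^j$ in which
$i<q^s$ and $j$ is the digit sum of $i$. The substitution $T=Y^{2q^s}$ reduces
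this to one univariate product of degree $O(sq^{s+1})$, and
Theorem~\ref{thm:poly} applies.
\qed
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $k$ be a field of characteristic $p$.
\begin{enumerate}
\item For $G=H(m,p)$ and $m\to\infty$ we have
$\rk k[G]=O(\sharp G\log^p\sharp G)$, while
$D_\omega(G)=\Theta((\sharp G)^{\omega/2})$.
\item For every $0<\eps<1$ there is a family of groups of orders $p^n\to\infty$
with $\ell(G)\le(\eps+o(1))\,n/\log_pn$ such that
$$
\rk k[G]=(\sharp G)^{1+o(1)},\qquad
D_\omega(G)\ge(\sharp G)^{1+\eps(\omega-2)/2-o(1)}.
$$
\end{enumerate}
So if $\omega>2$, the threshold $o(n/\log n)$ in Theorem~\ref{thm:lower} is
sharp.
\end{corollary}
\begin{proof}
The first statement is the case $q=p$ of Theorem~\ref{thm:heis}. For the second
let $q\to\infty$ through the powers of $p$. Take $G=H(q,q)\times\ZZ/p^b$, where
$b$ is chosen so that $q^{2q+1}=(\sharp G)^{\eps+o(1)}$. Then
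$n\sim2q\log_pq/\eps$ and $\log_pn\sim\log_pq$. Also $\ell(G)\le2q+2$, which
gives the bound on $\ell(G)$. By Theorems~\ref{thm:heis} and~\ref{thm:poly},
$\rk k[G]=O(4^qq^2\,\sharp G)=(\sharp G)^{1+o(1)}$. Finally,
$D_\omega(G)\ge p^bq^{q\omega}$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $p$-groups of bounded Pr\"ufer rank, the complex character degrees determine
the rank-exponent in characteristic $p$ by the same formula as in characteristic
zero. For Heisenberg groups on many generators they do not, unless $\omega=2$.
The following questions remain open.

\begin{enumerate}
\item Does $\rk k[G]\le(\sharp G)^{o(1)}D_\omega(G)$ hold for all $p$-groups? We
have proved it for bounded Pr\"ufer rank, but not in the whole range
$\ell(G)=o(n/\log n)$ of the lower bound.
\item Can $p$-solvability be dropped from Corollary~\ref{cor:solv}?
\item Our upper bounds count only bilinear multiplications. Can the linear maps
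in Sect.~\ref{sec:upper} be computed fast enough to give the same exponent for
the total complexity?
\end{enumerate}

\end{document}
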